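# Sharp bounds on optimal learning curves for noise-free multi-task Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a Gaussian process (GP) task can be learned from related tasks when the learner chooses the task and the input of each of $n$ examples. The covariance is the product of a kernel and an inter-task matrix, the latter made up of $K$ latent factors and independent task-specific parts. Errors are measured above the plateau left by the target's own specific part. For noise-free examples, a function of the kernel eigenvalues and the inter-task matrix gives the optimal learning curve to within a factor 2 in error and $O(K)$ in sample size, for any number of tasks. The lower bound also holds with noise. No formula based on the same information can improve the order $K$. We show this with a noise-free model in which the optimal error is $e^{-\Theta(n)}$, while nested designs and the prediction of Ashton and Sollich stay above $e^{-O(\sqrt n)}$. For an unlimited supply of equally correlated tasks we find the optimal speed of noise-free collective learning, up to constants that depend only on the correlation. It is of order $1/n$ exactly when the square roots of the eigenvalues are summable.

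## 1 Introduction and motivation

A standard model for multi-task regression is a GP whose covariance is the product of a kernel $C(x,x')$ and an inter-task matrix $D$ [1]. Ashton and Sollich [2] derived approximate learning curves for this model with random inputs, using only $D$ and the kernel eigenvalues. They identified the lowest error reachable by pure transfer, where the task of interest has no examples. They also found that many tasks with common correlation $\rho$ learn collectively: the error falls to a plateau $1-\rho$ along a single-task curve with an effective noise level. That level stays positive even for noise-free data.

Our aim is to find how far these curves can be improved by any choice of tasks and inputs, and whether eigenvalues still suffice to describe the best curve.

For one noise-free task the answer is known. The sum of the eigenvalues beyond the $n$-th is a lower bound [3], and volume sampling attains twice this value with $2n$ examples [4, 5]. Chai [6] analysed optimal sampling for pure transfer between two tasks with one-dimensional inputs. With more tasks it is common to use nested designs [7], and allocations from multilevel Monte Carlo [8, 9] give upper bounds for multilevel GPs [10]. The effect of sampling different outputs at different inputs is studied in [11]. Collective learning is also related to estimating the mean of independent random functions, where minimax rates are known for smoothness classes with common or independent inputs [12, 13]. We are not aware of matching bounds over all designs for general kernels and many correlated tasks.

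Sec. 2 introduces a benchmark $W(n)$, the error of an idealized learner who measures individual eigenmodes of individual tasks. In Sec. 3 we prove that no design saves more than a factor $O(K)$ in sample size over $W$, and that noise-free nested designs attain $W$ up to constants. Sec. 4 relates $W$ to the prediction of [2] and solves the equally correlated case. It then shows that the factor $K$ is necessary: a design that gives each task a different input can learn many modes at the cost of one.

## 2 Designs and excess Bayes error

Let $C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$, with the series converging at every pair of inputs. The $\phi_i$ are orthonormal for the test distribution $P$. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ sum to one. We write
$$
t_j=\sum_{i>j}\lambda_i,\qquad g(h)=\sum_i\frac{\lambda_i}{1+h\lambda_i},\qquad g(\infty)=0 .
$$

Task $0$ is the target, and tasks $\tau=1,\dots,T$ are the sources, with $T=\infty$ allowed. The prior covariance $D_{\tau\tau'}C(x,x')$ is realized by
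$$
f_\tau(x)=\boldsymbol\psi(x)\cdot\boldsymbol\xi_\tau,\qquad \psi_i(x)=\sqrt{\lambda_i}\,\phi_i(x).
$$
For each mode $i$, the family $(\xi_{\tau i})_\tau$ is an independent copy of a centred Gaussian family $(\xi_\tau)$ with covariance $D$.

We say that $D$ has $K\ge1$ factors if
$$
\xi_\tau=F_\tau\cdot\eta+\sqrt{d_\tau}\,\omega_\tau\qquad(\tau=0,\dots,T),\tag{1}
$$
where $F_\tau\in\mathbb R^K$, $d_\tau\ge0$, and $\eta\in\mathbb R^K$ and the $\omega_\tau$ are independent standard Gaussians. Equally correlated tasks have $K=1$. For finite $T$, every $D$ has such a representation with $K\le T+1$.

The target splits as $f_0=u+w_0$, where $w_0$ has covariance $d_0C$ and is independent of $u$ and of all sources. We write $\xi_u$ for the scalar variable belonging to $u$, which is $F_0\cdot\eta$ in (1). The definitions below need only this split.

A *design* is a list of at most $n$ pairs $(\tau_\ell,x_\ell)$ with $\tau_\ell\ge1$. Each output is $f_{\tau_\ell}(x_\ell)$ plus independent Gaussian noise of variance $\sigma_{\tau_\ell}^2\ge0$. Examples from the target can be included by taking $u=f_0$ and adding $f_0$ as a source, at the cost of one more factor.

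The Bayes error on the target is $d_0+\Delta$, where the excess $\Delta$ is the $P$-averaged posterior variance of $u$. The *optimal learning curve* $\Delta^*(n)$ is the infimum of $\Delta$ over designs. Random or adaptive choice of $n$ examples cannot do better, because the posterior covariance depends only on the design realized. A design is *nested* if the inputs of each task form an initial segment of one common list.

For $n_\tau$ random inputs on task $\tau$, the prediction of [2] can be written as
$$
\epsilon_\tau=\sum_i\lambda_i\big[D(I+\lambda_iZD)^{-1}\big]_{\tau\tau},\qquad Z=\mathrm{diag}(z_\tau),\qquad z_\tau=\frac{n_\tau}{\sigma_\tau^2+\epsilon_\tau}.\tag{2}
$$
We put $\Delta_{\rm AS}=\epsilon_0-d_0$. Our statements about (2) hold for all positive noise levels, and hence also in the noise-free limit.

Equation (2) treats each mode as a separate regression across tasks. This suggests the benchmark
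$$
V(S)=\mathrm{Var}(\xi_u\mid\xi_\tau,\ \tau\in S),\qquad V_k=\inf_{|S|\le k}V(S),\qquad W(n)=\min_{\sum_ik_i\le n}\ \sum_i\lambda_iV_{k_i}.\tag{3}
$$
Here $S$ is a set of sources and the $k_i$ are non-negative integers. By rearrangement they can be taken to be non-increasing.

One kernel realizes this benchmark exactly. Let the inputs be the integers $i$, with probabilities $\lambda_i$, and let $C(i,j)=\delta_{ij}$. A noise-free example then measures one mode of one task, so $\Delta^*=W$. We call this the *diagonal kernel* with eigenvalues $\lambda_i$.

We will also need the dimension bound of [3]. For any design, write the posterior variance of $\xi_{ui}$ as $b_i=V_0(1-r_i)$. The numbers $r_i$ are the squared lengths of the projections of orthonormal random variables onto the span of the outputs. Hence $0\le r_i\le1$ and $\sum_ir_i\le n$, which gives
$$
\Delta=\sum_i\lambda_ib_i\ge V_0\,t_n.\tag{4}
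$$

## 3 Optimal learning curve bounds

Throughout this section $L\ge1$ is an integer that trades sample size against error.

### 3.1 Arbitrary designs

Fix a design with $n_\tau$ examples for task $\tau$, and assume (1). We will convert the design into a choice of the $k_i$ in (3). Removing noise lowers $\Delta$, so we take the examples to be noise-free.

We may also assume $d_\tau>0$ for all sources. Indeed, adding $s>0$ to these variances can only raise $W$. The error of each linear predictor is continuous and non-decreasing in $s$, so their infimum tends to $\Delta$ as $s\downarrow0$.

Let $P_\tau$ project onto the span of the vectors $\boldsymbol\psi(x_\ell)$ with $\tau_\ell=\tau$. The data on task $\tau$ are equivalent to $P_\tau\boldsymbol\xi_\tau$. The diagonal entries $p_{\tau i}=(P_\tau)_{ii}$ lie in $[0,1]$ and satisfy $\sum_ip_{\tau i}\le n_\tau$. Thus $p_i=\sum_\tau p_{\tau i}$ obeys $\sum_ip_i\le n$.

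To bound $b_i$, reveal the latent vectors $\eta_j$ of all modes $j\ne i$. The effect is to decouple the modes, as in the single-task bound of [14]. After known terms are subtracted, task $\tau$ supplies
$$
(F_\tau\cdot\eta_i)\,P_\tau\mathbf e_i+\sqrt{d_\tau}\,P_\tau\boldsymbol\omega_\tau ,
$$
where $\mathbf e_i$ is the $i$-th unit vector. This measures $F_\tau\cdot\eta_i$ with precision $p_{\tau i}/d_\tau$, independently for different tasks. Therefore
$$
b_i\ge F_0^{\mathsf T}A(p_{\cdot i})^{-1}F_0,\qquad A(p)=I+\sum_\tau\frac{p_\tau}{d_\tau}F_\tau F_\tau^{\mathsf T}.\tag{5}
$$

Next we round the fractional weights, by a support reduction of the kind familiar from optimal design [15]. Put $y=A(p_{\cdot i})^{-1}F_0$. Consider all weights $p'_\tau\in[0,1]$, on the tasks used by the design, that satisfy
$$
A(p')\,y=F_0 .
$$
These are $K$ linear equations in $p'$. They define a polytope containing $p_{\cdot i}$, on which $F_0^{\mathsf T}A(p')^{-1}F_0$ has the constant value $F_0\cdot y$.

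Choose a vertex that minimizes $\sum_\tau p'_\tau$. At most $K$ of its coordinates lie strictly between 0 and 1. Let $S_i$ be its support. Raising those coordinates to 1 increases $A$, and $V(S_i)=F_0^{\mathsf T}A(1_{S_i})^{-1}F_0$. Hence
$$
|S_i|\le p_i+K,\qquad V(S_i)\le b_i .
$$

Take $k_i=|S_i|$ for $i\le Ln$ and $k_i=0$ otherwise. Then $\sum_ik_i\le(LK+1)n$, and
$$
\sum_i\lambda_iV_{k_i}\le\Delta+V_0\sum_{i>Ln}\lambda_ir_i .
$$
Since $r_i\le1$ and $\sum_ir_i\le n$, the last sum is at most $\sum_{Ln<i\le(L+1)n}\lambda_i\le t_n/L$. With (4) we obtain
$$
W\big((LK+1)n\big)\le(1+1/L)\,\Delta.\tag{6}
$$
The argument applies equally when each example is an arbitrary linear measurement of one task.

### 3.2 Nested designs

For the converse we need good single-task designs. We repeat the volume sampling argument of [4, 5], with noise included for later use.

Let $e(X)$ be the Bayes error for a single task with covariance $C$, inputs $X$ and noise variance $\sigma^2$. Let $E_m$ be the coefficient of $s^m$ in $e^{\sigma^2s}\prod_i(1+\lambda_is)$. By the Cauchy–Binet formula, the determinant of the noisy Gram matrix of $m$ inputs drawn from $P$ has mean $m!\,E_m$. Adding an input multiplies this determinant by the predictive variance there. The determinant-weighted average of $e(X)+\sigma^2$ is therefore $(m+1)E_{m+1}/E_m$.

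Fix $j\le m$ and let $B_l$ be the coefficients of $e^{\sigma^2s}\prod_{i>j}(1+\lambda_is)$. Differentiation shows that $(l+1)B_{l+1}\le(t_j+\sigma^2)B_l$. The remaining factor has non-negative coefficients and degree at most $j$, so $(m+1-j)E_{m+1}\le(t_j+\sigma^2)E_m$. Taking $m=(L+1)j-1$, we find for every $j\ge1$ a list $X$ with
$$
|X|<(L+1)j,\qquad e(X)+\sigma^2\le(1+1/L)(t_j+\sigma^2).\tag{7}
$$
If $E_m=0$, then $\sigma=0$ and $C$ has rank below $m$. The same averaging with $m$ equal to the rank then gives $e(X)=0$.

Now set the noise to zero. Consider a nested design built on input sets $X_0\subseteq\dots\subseteq X_J$, and let $S_j$ be the set of tasks observed on all of $X_j$. Let $\Pi_j$ project onto the span of $\boldsymbol\psi(X_j)$, with $\Pi_{-1}=0$. With $\Lambda=\mathrm{diag}(\lambda_i)$, the single-task errors are $e_j=\mathrm{tr}\,\Lambda(I-\Pi_j)$.

The data are equivalent to the blocks $(\Pi_j-\Pi_{j-1})\boldsymbol\xi_\tau$ for $\tau\in S_j$. Blocks with different $j$ are independent, so
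$$
\Delta=\sum_{j=0}^J(e_{j-1}-e_j)\,V(S_j)+e_JV_0.\tag{8}
$$

Let $(k_i)$ be a non-increasing minimizer in (3) with $k_1>0$, and let $J$ be the last index with $k_{2^J}>0$. Following the multilevel idea [8], we treat the modes $2^j\le i<2^{j+1}$ together. Unions of the lists in (7) give nested sets with
$$
|X_j|\le(L+1)2^{j+2},\qquad e_j\le(1+1/L)\,t_{2^{j+1}-1}.
$$
On $X_j$, observe at most $k_{2^j}$ tasks whose value of $V$ is arbitrarily close to $v_j=V_{k_{2^j}}$. The number of examples is at most $4(L+1)\sum_j2^jk_{2^j}\le8(L+1)n$.

The $v_j$ are non-decreasing, and $v_{J+1}=V_0$. Setting $v_{-1}=0$ and summing (8) by parts, the infimum of the errors of these designs is at most
$$
\sum_{j=0}^{J+1}(v_j-v_{j-1})\,e_{j-1}\le(1+1/L)\sum_i\lambda_iv_{\lfloor\log_2i\rfloor}\le(1+1/L)\,W(n).
$$
Together with (6), this proves the central result of the paper.

**Theorem 1.** *For every kernel as in Sec. 2, any number of tasks, and all integers $n,L\ge1$:*

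*(a) If $D$ has $K$ factors, then for any noise levels*
$$
\Delta^*(n)\ge\frac{W\big((LK+1)n\big)}{1+1/L}.
$$

*(b) For noise-free examples and any $D$, even if only nested designs are allowed,*
$$
\Delta^*\big(8(L+1)n\big)\le(1+1/L)\,W(n).
$$

For $L=1$ the bounds read $\Delta^*(n)\ge\frac12W((K+1)n)$ and $\Delta^*(16n)\le2W(n)$.

## 4 Results and discussion

The diagonal kernel shows that part (b) is sharp up to its constants, for every spectrum and every $D$. We first draw consequences of the theorem and then turn to the sharpness of part (a).

### 4.1 Nested designs and the eigenvalue prediction

Two kinds of learning curve are bounded below in terms of $W$ with no dependence on $K$.

For a nested design, apply (8) with one input added at a time. Replace each $V(S_j)$ by the lower bound $V_{|S_j|}$, which is non-decreasing in $j$. Sum by parts, and use that the single-task error with $m$ inputs is at least $t_m$. Since noise only increases the error,
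$$
\Delta\ge W(n)\quad\text{for every nested design with at most $n$ examples.}\tag{9}
$$

For the prediction (2) we use a determinantal identity, as in [16]. For mode $i$, draw a random set $S_i$ of sources with
$$
\Pr(S_i=S)=\frac{\det D_S\ \prod_{\tau\in S}\lambda_iz_\tau}{\det(I+\lambda_iZD)} .
$$
Differentiating the normalizer gives $\Pr(\tau\in S_i)=z_\tau\lambda_i[D(I+\lambda_iZD)^{-1}]_{\tau\tau}$. The total size $N=\sum_i|S_i|$ therefore has mean $\sum_\tau z_\tau\epsilon_\tau\le n$.

The product $V(S)\det D_S$ is the determinant of the covariance of $(\xi_u,\xi_S)$. Summing these minors and taking a Schur complement shows that $\mathbb E\,V(S_i)$ is the variance of $\xi_u$ given the $\xi_\tau$ observed with precisions $\lambda_iz_\tau$. Thus $\Delta_{\rm AS}=\mathbb E\sum_i\lambda_iV(S_i)$. For every allocation of $n$ examples, Markov's inequality now gives
$$
\Delta_{\rm AS}\ge\mathbb E\,W(N)\ge\tfrac12W(2n).\tag{10}
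$$

### 4.2 Many equally correlated tasks

Take $T=\infty$, unit variances, a common correlation $0<\rho<1$ and a common noise variance $\sigma^2$. Then $K=1$, $d_\tau=1-\rho$, and $\Delta$ is the distance to the plateau of [2]. The relevant quantity turns out to be
$$
\Omega(n)=\frac{R_n^2}{n}+t_n,\qquad R_n=\sum_{i\le n}\sqrt{\lambda_i}.
$$

**Lower bounds.** With $\beta=\rho/(1-\rho)$, inequality (5) reads $b_i\ge\rho/(1+\beta p_i)$. Cauchy–Schwarz gives
$$
\Delta\ge\frac{\rho R_n^2}{\sum_{i\le n}(1+\beta p_i)}\ge\frac{\rho(1-\rho)R_n^2}{n},
$$
and (4) gives $\Delta\ge\rho\,t_n$.

Suppose in addition that $\phi_i(x)^2\le B$ for all $i$ and $x$. Reveal all task-specific parts and all modes of $u$ except the $i$-th. The remaining coefficient has prior variance $\rho\lambda_i$ and is measured with precision at most $Bn/\sigma^2$. Since $B\ge1$, this gives $\Delta\ge(\rho/B)\,g(n/\sigma^2)$.

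**A design that tolerates noise.** We use variance reduction in the manner of [17]. Give task $\tau$ a size $m=m_\tau\ge1$. First observe it on a list from (7) with $L=1$ and $j=m$. Let $\hat f$ and $s^2(x)$ be the posterior mean and variance from these examples alone, and let $e$ be the average of $s^2$. Then draw $m$ further inputs from the density $p=(s^2+\sigma^2)/(e+\sigma^2)$ relative to $P$, and form
$$
Y_{\tau i}=\int\hat f\phi_i\,dP+\frac1m\sum_{\ell=1}^m\frac{(y_\ell-\hat f(x_\ell))\,\phi_i(x_\ell)}{p(x_\ell)} .
$$
The second stage is omitted if $e+\sigma^2=0$.

Given all the functions and the first-stage data, $Y_{\tau i}$ is unbiased for $\int f_\tau\phi_i\,dP$. Its error is therefore uncorrelated with the functions and with the errors for other tasks. The error variance is at most
$$
(e+\sigma^2)/m\le\kappa_\tau:=2(t_{m_\tau}+\sigma^2)/m_\tau .
$$
Combining the $Y_{\tau i}$ linearly, and averaging over the random inputs, shows that some design with at most $3\sum_\tau m_\tau$ examples has
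$$
\Delta\le\sum_i\Big[\frac1{\rho\lambda_i}+\sum_\tau\frac1{(1-\rho)\lambda_i+\kappa_\tau}\Big]^{-1}\le\sum_i\frac{\lambda_i}{1+\sum_\tau q_{\tau i}},\qquad q_{\tau i}=\frac{\lambda_i}{\lambda_i+\kappa_\tau}.\tag{11}
$$
Here and below, modes with $\lambda_i=0$ are omitted.

**Choice of sizes.** For $n\ge6$ let $N=\lfloor n/6\rfloor$. Put $k_i=\lfloor N\sqrt{\lambda_i}/R_N\rfloor$ for $i\le N$, and $k_i=0$ otherwise. Choose
$$
m_\tau=\#\{i:k_i\ge\tau\},
$$
so that $\sum_\tau m_\tau\le N$. Define $q^0_{\tau i}=\lambda_i/(\lambda_i+t_{m_\tau}/m_\tau)$, with $q^0_{\tau i}=0$ if $m_\tau=0$. These numbers are non-increasing in $\tau$, and $\sum_i\lambda_i(1-q^0_{\tau i})\le2t_{m_\tau}$.

Apply Jensen's inequality to $1/(1+\nu)=\sum_{\tau>\nu}1/(\tau(\tau+1))$, where $\nu$ is a random integer with $\Pr(\nu\ge\tau)=q^0_{\tau i}$. This yields
$$
\sum_i\frac{\lambda_i}{1+\sum_\tau q^0_{\tau i}}\le\sum_{\tau\ge1}\frac{2t_{m_\tau}}{\tau(\tau+1)}=2\sum_i\frac{\lambda_i}{1+k_i}\le2\,\Omega(N).\tag{12}
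$$

To pass from $q^0$ to $q$, let $m_*$ be the least $m\ge1$ with $t_m\le\sigma^2$, or $\infty$ if there is none. Tasks with $m_\tau<m_*$ have $q_{\tau i}\ge q^0_{\tau i}/4$. If $m_*>N$, this covers every task.

Otherwise, add $\lfloor N/m_*\rfloor$ new tasks of size $m_*$. They are at least as numerous as the old tasks with $m_\tau\ge m_*$, and each has $\kappa_\tau\le4\sigma^2/m_*$. There are two kinds of mode:

- If $\lambda_i\ge\sigma^2/m_*$, each new task has $q_{\tau i}\ge1/5$, so $\sum_\tau q_{\tau i}\ge\frac15\sum_\tau q^0_{\tau i}$.
- If $\lambda_i<\sigma^2/m_*$, the new tasks alone give $\sum_\tau q_{\tau i}\ge N\lambda_i/(10\sigma^2)$.

By (11) and (12), at most $6N\le n$ examples achieve $\Delta\le10\,\Omega(N)+10\,g(N/\sigma^2)$.

Finally, $t_N-t_n\le\sqrt{\lambda_N}R_n\le R_n^2/N$, so $\Omega(N)\le2(n/N)\Omega(n)$. Also $g(N/\sigma^2)\le(n/N)g(n/\sigma^2)$. The cases $n<6$ are covered by $\Omega(n)\ge1/n$. We have proved the following.

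**Theorem 2.** *For infinitely many unit-variance tasks with common correlation $0<\rho<1$ and noise variance $\sigma^2\ge0$, every kernel as in Sec. 2 and all $n\ge1$,*
$$
\tfrac12\rho(1-\rho)\,\Omega(n)\le\Delta^*(n)\le c_0\big[\Omega(n)+g(n/\sigma^2)\big],
$$
*where $c_0$ is an absolute constant. If $\phi_i^2\le B$ for all $i$, then also $\Delta^*(n)\ge(\rho/B)\,g(n/\sigma^2)$.*

Without noise, the optimal rate is thus $1/n$ if and only if $R_\infty=\sum_i\sqrt{\lambda_i}$ is finite, since $t_n\le R_\infty^2/n$. The collective learning curve of [2], which spreads the examples thinly over tasks, is instead of order $g(n)$. For the kernels considered there, the noise-free rates compare as follows.

| Kernel | $\lambda_i$ | Collective learning in [2] | Optimal |
|---|---|---|---|
| Ornstein–Uhlenbeck, uniform inputs | $i^{-2}$ | $n^{-1/2}$ | $(\log n)^2/n$ |
| $r\ge1$ mean-square derivatives | $i^{-(2r+2)}$ | $n^{-(2r+1)/(2r+2)}$ | $1/n$ |
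| Squared exponential, Gaussian inputs | geometric | $(\log n)/n$ | $1/n$ |

The allocation behind these rates is very uneven: the number of tasks of size at least $i$ is proportional to $\sqrt{\lambda_i}$, up to rounding. With fixed positive noise and bounded eigenfunctions, the last bound of the theorem shows that the rate of [2] cannot be improved.

Equation (2) itself reaches the upper bound of Theorem 2 when it is given the allocation $n_\tau=2m_\tau$. To see this, note that $\epsilon_\tau\le g(z_\tau)\le m_\tau/z_\tau+t_{m_\tau}$, which implies $1/z_\tau\le\kappa_\tau$. Moreover $\Delta_{\rm AS}$ is the middle expression of (11) with $1/z_\tau$ in place of $\kappa_\tau$. So for equally correlated tasks, with no noise or with bounded eigenfunctions, no design beats the best-allocated prediction of [2] by more than a constant factor.

### 4.3 A quadratic saving

We now change the model of Sec. 4.2 in one respect. We keep $f_\tau=u+w_\tau$, with $u$ of covariance $\rho C$ and $w_0$ independent of everything else. The specific parts of the sources are given covariance $(1-\rho)Q(\tau-\tau')C(x,x')$, where
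$$
Q(s)=\frac1\pi\int_{\pi/2}^{3\pi/2}e^{\mathrm is\theta}\,d\theta .
$$
They thus have no low frequencies as functions of $\tau$. Inputs are uniform on the circle, and
$$
C(x,x')=\frac1{5-4\cos(x-x')}=\sum_{j\in\mathbb Z}\mu_je^{\mathrm ij(x-x')},\qquad\mu_j=\tfrac13\,2^{-|j|}.
$$
In this subsection $c$ and $c'$ denote positive constants that depend only on $\rho$.

**A scanning design.** Observe each task $\tau=1,\dots,2N$ once, at $x_\tau=2\pi\tau/N$. Along this path the leading modes of $u$ vary slowly, while those of $w_\tau$ still oscillate fast. A low-pass filter separates them, as in noise shaping [18]. Define weights $h_\tau$ by
$$
H(\theta)=\sum_{\tau=1}^{2N}h_\tau e^{\mathrm i\tau\theta}=\Big(\frac1N\sum_{s=1}^Ne^{\mathrm is\theta}\Big)\Big(\frac{1+e^{\mathrm i\theta}}2\Big)^N .
$$
For $|j|\le N/16$, estimate the $j$-th Fourier coefficient of $u$ by $\sum_\tau h_\tau e^{-\mathrm ijx_\tau}y_\tau$. Estimate the other coefficients by zero. With $\theta_l=2\pi(l-j)/N$, the noise-free mean squared error for such a $j$ is
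$$
\rho\sum_{l\ne j}\mu_l|H(\theta_l)|^2+(1-\rho)\sum_l\frac{\mu_l}{\pi}\int_{\pi/2}^{3\pi/2}|H(\theta+\theta_l)|^2\,d\theta .
$$
If $|l|\le N/16$, then $H(\theta_l)=0$ for $l\ne j$. Also $|\theta_l|\le\pi/4$, so the integrand is at most $\cos^{2N}(\pi/8)$. For all other $l$ we use $|H|\le1$. Summing over $j$, with $N=\lfloor n/2\rfloor$,
$$
\Delta\le\Big(\frac N8+2\Big)\Big[\cos^{2N}(\pi/8)+\sum_{|l|>N/16}\mu_l\Big]\le c'e^{-cn}.\tag{13}
$$
The estimator is stable. Since $\sum_\tau h_\tau^2\le1/N$, noise of variance $\sigma^2$ adds at most $\sigma^2$ to (13).

**Mode-by-mode learning.** We use Nazarov's form of Turán's lemma [19]. There is an absolute constant $a\ge1$ such that, if $p(\theta)=\sum_s\alpha_se^{\mathrm is\theta}$ has at most $k$ terms with integer frequencies, and $E$ is a subset of the circle with normalized measure $|E|>0$, then
$$
\sum_s|\alpha_s|\le(a/|E|)^{k}\sup_E|p|.\tag{14}
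$$

A predictor $\sum_\tau\alpha_\tau\xi_\tau$ of $\xi_u$ from $k$ sources has error $\rho(1-p(0))^2+(1-\rho)\overline{|p|^2}$. The bar denotes the average over $[\pi/2,3\pi/2]$. The set where $|p|^2\le2\overline{|p|^2}$ has normalized measure at least $1/4$, so (14) gives $p(0)^2\le2(4a)^{2k}\,\overline{|p|^2}$. Either $|1-p(0)|\ge1/2$ or $|p(0)|\ge1/2$, and hence
$$
V_k\ge c\,e^{-c'k}.\tag{15}
$$
In (3), one of the first $\lceil\sqrt n\rceil$ modes has $k_i\le\sqrt n$. Therefore $W(n)\ge e^{-c'\sqrt n}$. By (9) and (10), a bound of the same form holds for nested designs and for $\Delta_{\rm AS}$.

**Random inputs.** The true learning curve for random inputs is also slow. Fix any allocation of $n\ge2$ noise-free examples, with independent uniform inputs. Let $\mathcal E\le\Delta$ be the error of the best predictor $\sum_\ell\alpha_\ell y_\ell$ of the zeroth Fourier coefficient of $u$. We will show that its weights are small outside a few tasks.

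For $M=2J+1$, let $\tilde w$ be a GP with covariance $Q(\tau-\tau')\,M^{-1}\sum_{|j|\le J}e^{\mathrm ij(x-x')}$. It has unit variance, and its covariance operator on $\ell^2\otimes L^2(P)$ has norm at most $2/M$. Conditioning on its values at the $n$ design points removes an operator of rank at most $n$, and hence of trace at most $2n/M$. Call a task *exposed* if its averaged posterior variance for $\tilde w$ is below $1/2$. There are at most $4n/M$ exposed tasks.

Let $s_\ell^2(x)$ be the variance of $\tilde w_{\tau_\ell}(x)$ given the values at the other $n-1$ design points. This is a trigonometric polynomial with at most $2M$ terms, and it is independent of $x_\ell$. Put $\gamma=(2an)^{-2M}$. If its mean is positive, (14) shows that it is at most $\gamma$ times its mean only on a set of measure at most $1/(2n)$. Its mean is at least $1/2$ when $\tau_\ell$ is not exposed. So, with probability at least $1/2$,
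$$
s_\ell^2(x_\ell)\ge\gamma/2\quad\text{for all examples $\ell$ on unexposed tasks.}
$$

On this event, the contribution of the $w_\tau$ to $\mathcal E$ gives, for each such $\ell$,
$$
\mathcal E\ge(1-\rho)\mu_J\,\mathrm{Var}\Big(\sum_{\ell'}\alpha_{\ell'}\tilde w_{\tau_{\ell'}}(x_{\ell'})\Big)\ge(1-\rho)\mu_J\,\alpha_\ell^2\,\gamma/2 .
$$
The contribution of the zeroth mode gives $\mathcal E\ge\mu_0\mathrm{Var}(\xi_u-\sum_\ell\alpha_\ell\xi_{\tau_\ell})$. Dropping the unexposed tasks from this sum and using the triangle inequality,
$$
\sqrt{V_{\lfloor4n/M\rfloor}}\le\sqrt{\frac{\mathcal E}{\mu_0}}+n\sqrt{\frac{2\mathcal E}{(1-\rho)\mu_J\gamma}} .
$$
By (15), $\mathcal E\ge\exp[-c'(n/M+M\log n)]$. We take $M$ of order $\sqrt{n/\log n}$. Adding the lower bound (4) on $\Delta^*$, we arrive at the following separation.

**Theorem 3.** *In the model of this subsection, with $T=\infty$, noise-free examples and $n\ge2$,*
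$$
e^{-c'n}\le\Delta^*(n)\le c'e^{-cn}.
$$
*For every allocation of $n$ examples, nested designs and the prediction (2) have excess error at least $e^{-c'\sqrt n}$. Independent uniform inputs have average excess error at least $e^{-c'\sqrt{n\log n}}$.*

A quadratic saving over nested designs is the largest possible. Any design uses at most $n$ tasks and $n$ inputs, and observing all combinations gives a nested design of size at most $n^2$.

**Sharpness of the factor $K$.** Keep only the first $n$ sources, so that $D$ has $K=n+1$ factors. This leaves (13) intact and can only increase $W$. The diagonal kernel with the same eigenvalues and the same $D$ then has error at least $e^{-c'\sqrt{n'}}$ after $n'$ examples. To come within a fixed factor of (13), it needs $n'\ge cKn$ once $K$ is large.

**Corollary.** *There is a constant $c>0$ such that, for every $A\ge1$ and all sufficiently large $K$, two noise-free $K$-factor models with the same $D$ and the same eigenvalues satisfy*
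$$
\Delta_2^*(\lfloor cKn\rfloor)>A\,\Delta_1^*(n)\qquad\text{at }n=K-1 .
$$

Thus no function of $D$ and the eigenvalues determines optimal learning curves to within a constant factor in error and $o(K)$ in sample size. In particular the order $K$ in Theorem 1(a) is optimal.

### 4.4 Errors of order one

Large savings also occur when the errors are not small. Take uniform inputs in $\{\pm1\}^M$ and $C(x,x')=x\cdot x'/M$. Label $T=2^M$ sources by points $\tau$ of the same cube. Let $\Pi$ project $\mathbb R^T$ onto the span of the functions $\tau\mapsto\tau_i\tau_j$, $1\le i,j\le M$. Set $u=f_0$ and
$$
\xi_\tau=\xi_0/\sqrt T+\zeta_\tau ,
$$
where $\xi_0$ is standard Gaussian and $\zeta$ is an independent Gaussian vector with covariance $I-\Pi$.

Observe each task once, without noise, at $x=\tau$. All terms in $\zeta$ cancel from the following sum:
$$
\sum_\tau\tau_jf_\tau(\tau)=\sqrt{T/M}\;\xi_{0j}.
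$$
Hence $\Delta^*(T)=0$.

For comparison, Bonami's inequality states that $\|q\|_4\le3\|q\|_2$ for polynomials $q$ of degree at most two on the cube [20]. By Cauchy–Schwarz, a set $S$ of at most $T/324$ tasks carries at most half of the squared norm of any such $q$. It follows that $\mathrm{Var}(\alpha\cdot\zeta)\ge|\alpha|^2/2$ for weights $\alpha$ supported on $S$. Minimizing the prediction error over $\alpha$ gives $V(S)\ge(1+2|S|/T)^{-1}\ge0.99$.

At most $324n/T$ modes can have $k_i>T/324$, so
$$
W(n)\ge0.99\Big(1-\frac{324\,n}{MT}\Big).
$$
This bound is affine in $n$, so by (9) and (10) it applies both to nested designs and to $\Delta_{\rm AS}$. For large $M$, equation (2) therefore predicts that $T$ examples remove almost none of the error, however they are allocated. Yet $T$ chosen examples determine the target exactly.

## 5 Conclusion

For noise-free multi-task GP regression with $K$ latent factors, the kernel eigenvalues and the inter-task matrix determine the optimal learning curve up to a constant in excess error and a factor of order $K$ in sample size. This order cannot be improved. For equally correlated tasks, the plateau of Ashton and Sollich can be approached at the rate $\Omega(n)$ and no faster, and their own equations reach this rate under an uneven allocation. With many factors, a design can use one set of examples to cancel the unwanted parts of the sources in many modes at once. The saving over nested designs can then be quadratic.

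Several questions remain open. With noise, we have matching bounds only for equally correlated tasks with bounded eigenfunctions. We have not determined the exact rate for random inputs in Theorem 3. It would also be useful to know which matrices $D$ with many factors, such as those of task hierarchies, still make nested designs optimal up to a constant.
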